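\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\ds}{\delta^*}
\newcommand{\wh}{\widehat}

\begin{document}
\title{\textbf{Extreme Population Selection under Multistage Sampling with an Unknown Convergence Rate and an Unknown Limit Law}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} We consider the selection of the extreme one among $K\geq2$ populations from multistage survey data. Shivam, Chattopadhyay and Hazra (2026) gave two sequential algorithms whose asymptotic validity rests on finite third moments and a normal limit at the root-$n$ rate. We remove these requirements. The estimator may converge at any regularly varying rate of nonzero index to any continuous law with full support. The rate and the law are unknown and may differ between populations. Our online algorithm has exactly the nominal limiting confidence at the least favourable configuration, and its sample size can be brought arbitrarily close to that of an oracle. Our bandit algorithm stops with probability one, needs no summability condition and has a gap-dependent sample size. Both guarantees extend to the indifference zone. The results cover the mean and the Gini index for every tail index $\alpha>1$, including infinite variance. This range is sharp: no procedure is valid at $\alpha=1$, even with finite means. For $1<\alpha<2$, we also show that the order of our sample size cannot be improved.

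\section{Introduction}
Suppose that an agency wants to find the region in which wealth is most evenly distributed. It surveys each region, estimates the Gini indices, and must decide when it has enough data to name a region with a prescribed confidence. The usual rule samples until the estimated variances are small. Estimated Pareto exponents of wealth, however, are often below two \citep{V18}. The Gini estimator then has no asymptotic variance. It converges more slowly than $n^{-1/2}$ to a skewed stable law \citep{FTC18}, and both the rate and the law depend on the unknown tail.

The indifference-zone formulation of selection is due to \citet{B54}. \citet{DD75} handled unknown normal variances by the two-stage method of \citet{S45}. Beyond normal data, \citet{KN06} proved asymptotic validity under a Brownian functional limit theorem. For fixed-width estimation, \citet{GW92} allow other functional limits, but they take the scaling exponent, and the limit law up to scale, as known. Among recent bandit results, \citet{AKL26} treat Gaussian arms, the asymptotically valid nonparametric method of \citet{CK26} assumes bounded outcomes, and the fixed-budget results of \citet{LFH25} assume bounded variances. \citet{AJG20} allow infinite variance when selecting a mean, provided that a moment bound is known.

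Our starting point is Theorem 1 of \citet{SCH26}, hereafter SCH. It concerns smooth functions of generalized method of moments (GMM) estimators under a stratified cluster design. It uses finite third moments, asymptotic normality, a consistent variance estimator and uniform continuity in probability. On the preference zone, it shows that an online algorithm terminates and has limiting probability of correct selection at least $1-\delta$. It also shows that a multi-armed bandit (MAB) algorithm terminates with a prescribed high probability, and that this algorithm is asymptotically valid if a certain double series of error probabilities converges.

For a fixed sample size, inference is possible without knowing the rate. \citet{BPR99} estimate it by comparing subsampling distributions, and \citet{RW99} subsample a self-normalized heavy-tailed mean. \citet{KBW24} form intervals from independent batch estimates and an estimate of their median bias. These methods describe the precision of a given sample. Selection also requires a rule for choosing the sample size, and the error must be controlled at that random size.

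\subsection{Main contributions}
Theorem \ref{T1} strengthens each of the four conclusions of SCH, for two new algorithms, under weaker hypotheses. We require only a continuous limit law of full support at a regularly varying rate. No moment condition, variance estimator, uniform continuity in probability or summability condition is used. Both algorithms stop with probability one, and both select a population within $\ds$ of the best, whether or not the configuration is in the preference zone.

Validity alone could be bought by gross oversampling. We therefore also prove that the online algorithm has the exact limiting level and nearly the oracle sample size, and we give a gap-dependent bound for the MAB algorithm. Corollary \ref{C1} verifies the hypotheses for the mean and the Gini index for every tail index $\alpha>1$. Theorem \ref{T2} shows that neither this range nor the order of the sample size under infinite variance can be improved. To our knowledge, no earlier selection procedure has these properties when the rate and the limit law are unknown.

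Several ingredients are borrowed. The pilot estimate of the rate follows \citet{BPR99}, and the last step of the online algorithm is an analogue of Stein's. The passage from correct to good selection goes back to \citet{F62}. The MAB algorithm combines intervals in the spirit of \citet{KBW24} with the successive elimination of \citet{EMM06}. The lower bounds iterate a tail perturbation of the type used by \citet{BS56}.

The main obstacle is that the rate contains an unknown slowly varying factor, so it cannot be extrapolated from the pilot to the final sample size. We extrapolate over bounded ratios only and measure the scale afresh at every step, so that errors do not accumulate.

Section \ref{S2} describes the setting and Section \ref{S3} gives the algorithms. Section \ref{S4} contains the theorems and their proofs, and Section \ref{S5} concludes. The formal assumptions and the supporting lemmas are in the Appendix.

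\section{Problem Formulation, Sampling Design and Estimator}\label{S2}
\subsection{Problem statement}
There are $K$ independent populations with unknown measures $g_1,\dots,g_K$, and the smallest value is sought. Fix $0<\delta<1/2$ and a margin $0<\ds<1$. Selecting population $i$ is a \emph{good selection} (GS) if
\[g_i<\min_l g_l+\ds .\]
On the preference zone $\Omega(\ds)$, where the two smallest values differ by at least $\ds$, good selection is the same as correct selection (CS).

Limits are taken as $\ds\to0$, with $K$ and $\delta$ fixed. The populations may vary with $\ds$. This admits gaps of order $\ds$, which are the difficult configurations. We write $N_i$ for the total number of primary sampling units (PSUs) drawn from population $i$.

\subsection{Multistage sampling design}
We use the design of SCH. PSUs are allocated to strata in fixed rational proportions and drawn with replacement, with probability proportional to size. Secondary units are drawn within the sub-strata of each selected PSU and receive inverse-probability weights. PSU records are independent and are identically distributed within a stratum. Dependence inside a PSU is unrestricted, and any number of PSUs may be drawn.

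A \emph{batch of size $n$} is a fresh sample of $n$ PSUs from this design. It yields one estimate $\wh g_{in}$ of $g_i$.

\subsection{The estimator and its asymptotic properties}
For a distribution function $F$, let $F^{-1}(u)=\inf\{x:F(x)\geq u\}$, and call $F^{-1}(3/4)-F^{-1}(1/4)$ its \emph{spread}. The spread of a set of batches is that of the empirical distribution of their estimates. Our main assumption, stated precisely as AN2 in the Appendix, is
\begin{equation}\label{limit}
\frac{\wh g_{in}-g_i}{\sigma_i(n)}\xrightarrow{d}J_i,\qquad \sigma_i\text{ regularly varying with index }-\gamma_i<0.
\end{equation}
We scale $\sigma_i$ so that $J_i$ has spread one. The sample size needed to reach spread $w$ is then described by
\[\nu_i(w)=\min\{n\geq1:\sigma_i(n)\leq w\}.\]

Let $Z_i\sim J_i$, and let $Q_{ik}$ be the spread of $k\geq2$ further draws from $J_i$, all draws being independent. Put $Q_{i\infty}=1$. For $2\leq k\leq\infty$, define
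\begin{equation}\label{hk}
W_i=\frac{Z_i}{Q_{ik}},\qquad D_j=W_j-\min_{i\neq j}W_i,\qquad h_k=\max_j\{(1-\delta)\text{-quantile of }D_j\}.
\end{equation}
Each $D_j$ has a continuous, strictly increasing distribution function. Since $\sum_jP(D_j\leq0)=1$ and $\delta<1/2$, we have $h_k>0$.

An oracle that knows every $\sigma_i$ and $J_i$, and equalizes the precisions as SCH do, uses the sample sizes
\[n_i^*=\nu_i(\ds/h_\infty).\]
In the GMM setting of SCH, $\sqrt n(\wh g_{in}-g_i)\xrightarrow{d}N(0,\xi_i^2)$ with $\xi_i>0$. Then \eqref{limit} holds with $\gamma_i=1/2$, and $n_i^*=\lceil h^2\xi_i^2/{\ds}^2\rceil$ with their constant $h$. This is the target sample size of their online algorithm.

\subsection{Illustration using the mean and the Gini index}\label{S24}
Fix a population. Let $\ell$ be a common denominator of its stratum proportions, and call a proportional sample of $\ell$ PSUs a \emph{block}. The total design weight of a block is nonrandom. The weighted empirical distributions $\Pi_1,\Pi_2,\dots$ of successive blocks are therefore i.i.d.\ random probability measures whose mean is the population distribution $F$.

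For a nonnegative study variable, let
\[S=\int x\,d\Pi_1,\qquad \mu=\int x\,dF,\qquad \zeta=\iint\min(x,y)\,dF\,dF,\qquad G=1-\zeta/\mu .\]
Here $S$ is the block mean and $G$ is the Gini index. We estimate $\mu,\zeta,G$ by replacing $F$ with the average of the $\Pi_j$ over the complete blocks of a batch. A batch with no complete block returns the estimate $0$.

\section{Algorithms for selecting the extreme population}\label{S3}
Both algorithms start with the same pilot. Put $m=\lceil\log_2(1/\ds)\rceil+2$. From population $i$, draw $m$ batches of size $m$, with estimates $Y_1,\dots,Y_m$ and spread $R_i'$. Draw also $m$ batches of size $m^2$, with spread $R_i''$, and let $Y_0$ be the first of their estimates. Set
\[\wh\gamma_i=\frac{\log(R_i'/R_i'')}{\log m},\qquad \wh q_i=\frac{1+\#\{1\leq l\leq m:Y_l\leq Y_0\}}{m+2}.\]
Let $\wh J_i$ be the empirical distribution of $(Y_l-Y_0)/R_i'$, $1\leq l\leq m$. If $R_i'>R_i''>0$ fails, take instead $\wh\gamma_i=1$ and $\wh J_i$ standard normal.

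\subsection{Online algorithm}
Choose an integer $k\geq2$. Compute $\wh h$ from \eqref{hk} with $\wh J_i$ in place of $J_i$, reading $z/0$ as $0$. Replace a nonpositive value of $\wh h$ by $1$. The target spreads are
\[w_0=\ds/\wh h,\qquad w_t=2^te^k\ds\quad(t\geq1).\]
For each population $i$, proceed as follows.
\begin{enumerate}
\item Let $T$ be the least $t\geq1$ with $w_t\geq R_i'$, and put $b_T=m$.
\item For $t=T,T-1,\dots,1$, draw $kt$ batches of size $b_t$, compute their spread $R_t$, and set
\begin{equation}\label{update}
b_{t-1}=\max\Big\{1,\Big\lceil b_t\,(R_t/w_{t-1})^{1/\wh\gamma_i}\Big\rceil\Big\}.
\end{equation}
\item Draw one batch of size $b_0$, and call its estimate $\widetilde g_i$.
\end{enumerate}
The population with the smallest $\widetilde g_i$ is selected.

\subsection{MAB algorithm}
Choose $0<\eta\leq1/4$, and put $\wh\tau_i=\eta\,\wh q_i(1-\wh q_i)$. At the start, every population is active and has batch size $m$. The stages are numbered $t=m,m-1,\dots,1$, and stage $t$ has target width $v_t=2^{t-2}\ds$. Thus $v_m\geq1$ and $v_1=\ds/2$.

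At stage $t$, make attempts $j=1,2,\dots$ on each active population $i$. Attempt $j$ draws
\[k_{itj}=\big\lceil2\wh\tau_i^{-2}\log(8Kt^2j^2/\delta)\big\rceil\]
batches of the current size. With $\wh F$ the empirical distribution of their estimates, it forms the interval
\[[L_i,U_i]=\big[\wh F^{-1}(\wh q_i-\wh\tau_i),\ \wh F^{-1}(\wh q_i+\wh\tau_i)\big].\]
The interval is accepted if $U_i-L_i<v_t$. Otherwise the batch size is doubled and another attempt is made. Batch sizes carry over from one stage to the next.

When all active populations have accepted intervals, eliminate each $i$ for which $L_i>\min_lU_l$, the minimum being over active populations. Stop when one population remains or stage $1$ is complete, and select any active population.

\section{Theoretical Results}\label{S4}
Let $\Delta_i=\max\{\ds,\ |g_i-\min_{l\neq i}g_l|\}$. Parts (i)--(iv) below correspond to the four parts of Theorem 1 of SCH.

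\begin{theorem}\label{T1}
Under assumptions AN1--AN3 of the Appendix, the following hold for all $k\geq2$ and $0<\eta\leq1/4$.
\begin{enumerate}
\item[(i)] The online algorithm always stops, after a number of stages fixed by the pilot.
\item[(ii)] The online algorithm satisfies $\liminf_{\ds\to0}P(GS)\geq1-\delta$. If $j$ attains the maximum in \eqref{hk} and $g_i=g_j+\ds$ for all $i\neq j$, then $P(CS)\to1-\delta$.
\item[(iii)] For every $\ds$, the MAB algorithm stops with probability one, even if there are ties.
\item[(iv)] The MAB algorithm satisfies $P(GS)\geq1-\delta$ for all sufficiently small $\ds$.
\item[(v)] For the online algorithm, every $i$ and every $\epsilon>0$,
\[\lim_{k\to\infty}\limsup_{\ds\to0}P\big(|N_i/n_i^*-1|>\epsilon\big)=0.\]
If $\sigma_i(n)\sim c_in^{-\gamma_i}$ for all $i$, one may take $k=\max\{2,\lfloor\log m\rfloor\}$. Then $N_i/n_i^*\to1$ in probability, and (ii) holds with $k=\infty$ in \eqref{hk}.
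\item[(vi)] For all sufficiently small $\ds$, with probability at least $1-\delta$, the MAB algorithm makes a good selection and satisfies
\begin{equation}\label{cost}
N_i\leq C_i(\eta)\,\nu_i(\Delta_i)\log\Big(\frac K\delta\log_2\frac{2\Delta_i}{\ds}\Big)+3m^3\qquad\text{for all }i.
\end{equation}
The constant $C_i(\eta)$ depends only on $\eta,\gamma_i,J_i$. If $J_i$ has a positive derivative at $0$, then $C_i(\eta)=O(\eta^{1/\gamma_i-2})$ as $\eta\to0$.
\end{enumerate}
\end{theorem}

We call the situation in the second half of (v) the \emph{power case}. It includes the setting of SCH, so there is no first-order loss relative to their online algorithm. In the proofs, $\mathcal E$ is the pilot event of Lemma \ref{L2}, whose probability tends to one.

\medskip\noindent\textbf{Proof of Theorem \ref{T1} (i):} The pilot determines $T$, and every size given by \eqref{update} is finite.

\medskip\noindent\textbf{Proof of Theorem \ref{T1} (ii):} Condition on a pilot outcome in $\mathcal E$. The errors $e_i=\widetilde g_i-g_i$ are then independent, so Lemmas \ref{L2} and \ref{L3}(a) give
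\[h_k(e_1,\dots,e_K)/\ds\xrightarrow{d}(W_1,\dots,W_K).\]
Hence the event $A_j=\{e_j-\min_{i\neq j}e_i<\ds\}$ satisfies
\[P(A_j)\to P(D_j<h_k)\geq1-\delta\qquad\text{for each }j.\]
If $j$ is a best population and $i$ is selected, then $g_i-g_j\leq e_j-e_i$. So $A_j$ implies GS.

In the stated configuration, CS coincides with $A_j$ except on $\{e_j-\min_{i\neq j}e_i=\ds\}$. The probability of this event tends to zero, and $P(D_j<h_k)=1-\delta$ by the choice of $j$.

\medskip\noindent\textbf{Proof of Theorem \ref{T1} (iii):} For any pilot outcome, $u=\min(\wh q_i-\wh\tau_i,\,1-\wh q_i-\wh\tau_i)$ is positive. An attempt at stage $t$ is rejected only if a fraction at least $u$ of its estimates lie at distance $v_t/2$ or more from $g_i$. By Markov's inequality, at batch size $b$ this has conditional probability at most
\[u^{-1}P\big(|\wh g_{ib}-g_i|\geq v_t/2\big).\]
By AN3, the bound tends to zero as $b\to\infty$. Thus each of the finitely many stages ends almost surely.

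\medskip\noindent\textbf{Proof of Theorem \ref{T1} (iv):} We drop the index $i$ where possible. Put $q=J(0)$ and $\tau=\eta q(1-q)$, and define the positive constants
\[d_1=J^{-1}(q+\tau/8),\qquad d_2=J^{-1}(q+2\tau)-J^{-1}(q-2\tau).\]
For small $\ds$, the distance in AN2 is at most $\tau/8$ for all $n\geq m$. Also $|\wh q-q|\leq\tau/8$ on $\mathcal E$, which gives $7\tau/8\leq\wh\tau\leq9\tau/8$.

Call an attempt \emph{accurate} if $\wh F$ is uniformly within $\wh\tau/2$ of the distribution function of one of its batch estimates. By \eqref{dkw}, the conditional probability, given the pilot, that some attempt is inaccurate is at most
\[K\sum_{t,j\geq1}\frac{\delta}{4Kt^2j^2}=\frac\delta4\Big(\frac{\pi^2}{6}\Big)^2<0.7\,\delta .\]
Let $\mathcal A$ be the event that $\mathcal E$ occurs and all attempts are accurate. Then $P(\mathcal A)\geq1-\delta$ for small $\ds$.

On $\mathcal A$, every attempt with batch size $b$ satisfies
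\[\sup_x\big|\wh F(g+\sigma(b)x)-\wh q-(J(x)-q)\big|\leq\beta:=\wh\tau/2+\tau/4 .\]
The bounds on $\wh\tau$ give $\beta+\tau/8<\wh\tau<2\tau-\beta$. Taking $x=0$ and $x=d_1$ shows that $L\leq g$ and $U>g+d_1\sigma(b)$. Taking $x=J^{-1}(q\pm2\tau)$ bounds the width from above. Therefore
\begin{equation}\label{width}
g\in[L,U],\qquad d_1\sigma(b)<U-L\leq d_2\sigma(b).
\end{equation}
In particular, a best population $j$ is never eliminated on $\mathcal A$. If one population remains, it is therefore a best one. Any population $i$ that survives stage $1$ satisfies
\[g_i\leq U_i<L_i+v_1\leq U_j+v_1<g_j+2v_1=g_j+\ds .\]
Hence $\mathcal A$ implies GS.

\medskip\noindent\textbf{Proof of Theorem \ref{T1} (v):} We have
\[N_i=m^2+m^3+\sum_{t=1}^Tktb_t+b_0.\]
Since $n_i^*$ grows at least like a positive power of $1/\ds$, the pilot contributes $o(n_i^*)$. By Lemma \ref{L3}(a) and (R2),
\[b_0/n_i^*\xrightarrow{d}(h_kQ_{ik}/h_\infty)^{1/\gamma_i}.\]
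As $k\to\infty$, $Q_{ik}\to1$ in probability, and consequently $h_k\to h_\infty$. By Lemma \ref{L3}(b), the remaining sum is $O(ke^{-k/(2\gamma_i)})\,n_i^*$ outside an event of limiting probability $O(e^{-ck})$. This proves the first claim. In the power case, use Lemma \ref{L3}(c) here and in the proof of (ii).

\medskip\noindent\textbf{Proof of Theorem \ref{T1} (vi):} Work on $\mathcal A$, with $\ds$ small. Let $t_i$ be the largest $t\in\{1,\dots,m\}$ with $2v_t\leq\Delta_i$. Then $t_i\leq\log_2(2\Delta_i/\ds)$. No population whose measure exceeds the minimum by $2v_t$ or more survives stage $t$. If $t_i\geq2$, it follows that by the end of stage $t_i$ population $i$ has been eliminated or is the only one left. So it is sampled only at stages $t\geq t_i$.

Put $B_t=\max\{m,\nu(v_t/(2d_2))\}$, which is nonincreasing in $t$. By \eqref{width}, any attempt at stage $t$ with $b\geq B_t$ is accepted. By induction, all batch sizes at stage $t$ are at most $2B_t$.

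Next we bound the number of attempts. At stage $m$ the first attempt is accepted, because $d_2\sigma(m)<1\leq v_m$. A stage $t<m$ starts from a size $b$ accepted at stage $t+1$, so $d_1\sigma(b)<2v_t$. By (R3), the width after $l$ doublings is less than $4(d_2/d_1)2^{-l\gamma/2}v_t$. Each stage thus has at most
\[j_0=1+\big\lceil(2/\gamma)\log_2(4d_2/d_1)\big\rceil\]
attempts. Since the sizes double, stage $t$ uses at most $4B_tk_{itj_0}$ PSUs.

The stages with $B_t=m$ use $O(m^2\log m)$ PSUs in all. Together with the pilot, this is at most $3m^3$. At any other stage $t\geq t_i$ we have $v_t<2d_2\sigma(m)\to0$. If there is such a stage, then $t_i<m$ and $\Delta_i<4v_{t_i}<8d_2\sigma(m)$. Hence (R2) and (R3) give
\[B_t\leq2\cdot2^{-(t-t_i)/(2\gamma)}\,\nu\big(\Delta_i/(8d_2)\big)\leq4(8d_2)^{1/\gamma}\,2^{-(t-t_i)/(2\gamma)}\,\nu(\Delta_i).\]
Summing over $t$ and using $t\leq t_i(1+t-t_i)$, we obtain \eqref{cost} with
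\[C_i(\eta)=C_\gamma\,\tau^{-2}d_2^{1/\gamma}(1+\log j_0),\]
where $C_\gamma$ depends only on $\gamma$. If $J'(0)>0$, then $d_2\sim4\tau/J'(0)$ and $d_2/d_1\to32$ as $\eta\to0$. This gives the last claim. \qed

\begin{corollary}\label{C1}
Let the measure be the mean or the Gini index, estimated as in Subsection \ref{S24}. Let each population be a fixed nonnegative one with $\mu>0$, possibly with all its values translated by an amount $s(\ds)\to0$. Suppose that its block mean $S$ satisfies one of the following conditions.
\begin{enumerate}
\item[(a)] $ES^2<\infty$ and the estimator has positive asymptotic variance. The latter is automatic if $S$ is unbounded.
\item[(b)] $ES^2=\infty$ and $P(S>x)$ is regularly varying with index $-\alpha$, where $1<\alpha\leq2$.
\end{enumerate}
Then Theorem \ref{T1} applies, with $\gamma=1/2$ in case (a), $\gamma=1-1/\alpha$ in case (b), and $J'(0)>0$ in both. The case and the index may differ between populations.
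\end{corollary}

\noindent\textbf{Proof of Corollary \ref{C1}:} We count the sample size $n$ in blocks, which changes $\sigma$ asymptotically only by a constant factor. The estimator $\wh\mu$ is an average of $n$ independent copies of $S$.

In case (b), the stable limit theorem \citep[Section XVII.5]{Fe71} shows that $(\wh\mu-\mu)/\sigma(n)$ converges to a centred $\alpha$-stable law. Here $\sigma$ is regularly varying with index $1/\alpha-1$, and $\sqrt n\,\sigma(n)\to\infty$. A stable law with $\alpha>1$ has a positive continuous density on $\mathbb R$ \citep{Z86}. In case (a), the ordinary central limit theorem applies. Translation does not affect the error of the mean, so the mean is covered.

The estimator $\wh\zeta$ is a V-statistic with kernel $\kappa(\Pi,\Pi')=\iint\min(x,y)\,d\Pi\,d\Pi'$. If $S,S'$ are the two block means, then $0\leq\kappa\leq\min(S,S')$. Thus $E\kappa^2\leq E(SS')=\mu^2$ for independent blocks, and the diagonal terms have mean at most $\mu$. The projection of \citet{H48} gives
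\[\wh\zeta-\zeta=\frac2n\sum_{j=1}^n\big(\kappa_1(\Pi_j)-\zeta\big)+O_P(n^{-1}),\qquad\kappa_1(\Pi)=\kappa(\Pi,F)\in[0,\mu].\]
After translation by $s$, the Gini index is $(\mu-\zeta)/(\mu+s)$ and its estimator is $(\wh\mu-\wh\zeta)/(\wh\mu+s)$. By the mean value theorem, as $n\to\infty$ and $s\to0$, their difference is
\[\big(\zeta/\mu^2+o_P(1)\big)(\wh\mu-\mu)-\big(1/\mu+o_P(1)\big)(\wh\zeta-\zeta),\]
where $\zeta>0$. In case (b) the first term dominates, and the limit is stable. In case (a) the limit is normal, with the variance of $\zeta S/\mu^2-2\kappa_1(\Pi_1)/\mu$. This is positive for unbounded $S$, because $\kappa_1$ is bounded. So AN2 holds. AN3 follows from the consistency of $(\wh\mu,\wh\zeta)$, and AN1 from the design. \qed

\medskip
We now show that these results cannot be extended to $\alpha=1$, and that their order cannot be improved. It suffices to take $K=2$, one stratum and one observation per PSU.

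Let $\mathcal C_\alpha$ be the set of laws on $[1,\infty)$ that have finite mean and a regularly varying tail of index $-\alpha$. In an \emph{admissible pair}, population 1 has a fixed law in $\mathcal C_\alpha$. Population 2 has a fixed law in $\mathcal C_\alpha$ translated by an amount $s(\ds)\in[-1/2,1/2]$ that converges as $\ds\to0$. A sequential and possibly randomized procedure is \emph{valid on $\mathcal C_\alpha$} if, for every admissible pair, it stops almost surely and $\liminf_{\ds\to0}P(GS)\geq1-\delta$. By Corollary \ref{C1}, both of our algorithms are valid on every $\mathcal C_\alpha$ with $\alpha>1$.

\begin{theorem}\label{T2}
Let the measure $g$ be the mean or the Gini index.
\begin{enumerate}
\item[(i)] No procedure is valid on $\mathcal C_1$.
\item[(ii)] Let $1<\alpha<2$ and $0<p<1-2\delta$. For every procedure valid on $\mathcal C_\alpha$, there are $c>0$ and an admissible pair such that
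\[\liminf_{\ds\to0}P\big(N_1>c\,{\ds}^{-\alpha/(\alpha-1)}\big)\geq p .\]
The pair has $g_2-g_1=\ds$ for small $\ds$, and both its tails are asymptotic to constant multiples of $x^{-\alpha}$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof of Theorem \ref{T2}:} Suppose that a valid procedure contradicts (i) or (ii). In case (i), fix any $p\in(0,1-2\delta)$. Put $\epsilon=(1-2\delta-p)/4$, and write $\bar F=1-F$.

For $u\geq1$, let $\bar H(u)=u^{-\alpha}$ if $\alpha>1$, and $\bar H(u)=u^{-1}(1+\log u)^{-2}$ if $\alpha=1$. The measure of a translate of $H$ is continuous and strictly monotone in the translation. So for some $a>0$, each $y$ within $2a$ of $g(H)$ is the measure of a translate $H[y]$ by at most $1/2$.

We construct laws $F_1=H,F_2,\dots$ in $\mathcal C_\alpha$ with $g(H)\leq g(F_j)<g(H)+a$, such that $\bar F_j$ is a constant multiple of $\bar H$ on some interval $[y_j,\infty)$. Given $F_j$, let $P_j$ refer to the admissible pair $(F_j,H[g(F_j)+\ds])$. Validity gives
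\begin{equation}\label{sel1}
P_j(\text{select }1)\geq1-\delta-\epsilon\qquad\text{for small }\ds.
\end{equation}

\emph{Perturbing the tail.} For $x\geq y_j$ and $M\geq1$, consider
\begin{equation}\label{pert}
\bar F_{j+1}(u)=\bar F_j(u)\min\big\{M,\ \max(1,u/x)^{1/(j+1)}\big\}.
\end{equation}
This is a survival function, because $u^{1/(j+1)}\bar H(u)$ is decreasing on $[1,\infty)$. Let $r=r(x,M)$ be the resulting increase in the mean $\mu=\int_0^\infty\bar F_j$. The quantity $\zeta=\int_0^\infty\bar F_j^2$ increases by at most $2\bar F_j(x)r$. The Gini index therefore increases by at least
\[\frac{r\,(\zeta-2\mu\bar F_j(x))}{\mu(\mu+r)}.\]
For either measure, there is thus $\lambda_j>0$ with $g(F_{j+1})\geq g(F_j)+\lambda_jr$ whenever $x$ is large and $r$ is small. Also $g(F_{j+1})\to g(F_j)$ as $r\to0$.

\emph{Hiding the perturbation.} We claim that there are arbitrarily small $\ds$ and arbitrarily large $x$, together with numbers $M$ and $n$, such that
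\begin{equation}\label{hide}
r(x,M)=3\ds/\lambda_j,\qquad P_j(N_1>n)<p,\qquad n\bar F_j(x)\leq\epsilon .
\end{equation}
For $\alpha=1$, fix $\ds$. Choose $n$ by almost sure termination, and then take $x$ large. The function $r(x,M)$ is continuous in $M$, vanishes at $M=1$ and tends to infinity with $M$. So the first equation has a solution.

For $\alpha>1$, take $M=2$. Then $r(x,2)$ is a constant multiple of $x^{1-\alpha}$, and the first equation determines $x$, which tends to infinity as $\ds\to0$. The number $n=\epsilon/\bar F_j(x)$ is a constant multiple of ${\ds}^{-\alpha/(\alpha-1)}$. Since (ii) is assumed to fail, $P_j(N_1>n)<p$ for arbitrarily small $\ds$. This proves the claim.

Choose such values $\ds_j,x_j,M_j,n_j$, with $\ds_j$ so small and $x_j$ so large that \eqref{sel1} holds, $r\leq2^{-j}$, and
\[g(F_j)+3\ds_j\leq g(F_{j+1})<g(H)+a.\]
We also require $\ds_j<\ds_{j-1}/2$, where $\ds_0=a$. With $y_{j+1}=x_jM_j^{j+1}+1$, the induction continues.

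\emph{The limiting law.} The functions $\bar F_j$ increase to a survival function $\bar F$ that agrees with $\bar F_j$ on $[0,x_j]$. Its mean is finite, because the increments are summable, and $g(F_j)\uparrow g(F)$. By \eqref{pert},
\[\bar F(u)/\bar H(u)=\exp\int_1^u\theta(v)\frac{dv}v,\]
where $\theta=1/(j+1)$ on the disjoint intervals $[x_j,x_jM_j^{j+1}]$ and $\theta=0$ elsewhere. Since $\theta(v)\to0$, this ratio is slowly varying. Hence $F\in\mathcal C_\alpha$.

Give population 1 the law $F$. Give population 2 the law $H[g(F_j)+\ds_j]$ when $\ds=\ds_j$, and $H[g(F)]$ for other values of $\ds$. This pair is admissible. At $\ds_j$ we have $g_1-g_2\geq2\ds_j$, so selecting population 1 is not good.

Couple the draws from $F$ and $F_j$ so that they agree whenever they are at most $x_j$. By \eqref{hide}, the first $\lfloor n_j\rfloor$ draws all agree with probability at least $1-\epsilon$. By \eqref{sel1} and \eqref{hide}, population 1 is then selected with probability at least
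\[1-\delta-\epsilon-p-\epsilon=\delta+2\epsilon\]
for every $j$. This contradicts validity. \qed

\begin{remark}
For the pairs in Theorem \ref{T2}(ii), $\nu_i(\ds)$ is of order ${\ds}^{-\alpha/(\alpha-1)}$, so the sample sizes in Theorem \ref{T1}(v) and (vi) match the order of the lower bound. Moreover,
\[C_i(\eta)=O\big(\eta^{(2-\alpha)/(\alpha-1)}\big)\to0\qquad\text{as }\eta\to0.\]
Thus, for $1<\alpha<2$, the constant in \eqref{cost} can be made arbitrarily small, although no valid procedure attains $o_P(\nu_i(\ds))$ throughout $\mathcal C_\alpha$. A smaller $\eta$ requires a smaller $\ds$ before the guarantee applies.
\end{remark}

\section{Concluding Remarks}\label{S5}
The extreme population can be selected at a prescribed asymptotic confidence, with nearly the oracle sample size, without knowledge of the estimator's rate or limit law. For the mean and the Gini index under regularly varying tails, valid selection is possible exactly when the tail index exceeds one. Through the reduction in Section 6 of SCH, the same algorithms identify an anomalous population.

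The results have two limitations. The sample size statements hold in probability, and we make no claim about expectations. The guarantees are also asymptotic, and how small $\ds$ must be depends on the populations, as is unavoidable for means without a known tail bound \citep{BS56}. The tuning constants were chosen to keep the proofs short, and their finite-sample performance has not been studied.

\section{Appendix}
\subsection{Assumptions for the methodology}
\begin{enumerate}
\item[AN1.] Populations are sampled independently. Given all earlier data, a batch of size $n$ has the law of a fresh sample of that size.
\item[AN2.] For each $i$, there are a positive nonincreasing function $\sigma_i$, regularly varying with index $-\gamma_i<0$, and a distribution function $J_i$ of spread one that is continuous and strictly increasing on $\mathbb R$. Neither depends on $\ds$, and
\[\sup_x\big|P\big(\wh g_{in}-g_i\leq x\sigma_i(n)\big)-J_i(x)\big|\to0\qquad\text{as }n\to\infty\text{ and }\ds\to0\text{ jointly}.\]
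\item[AN3.] For each fixed $\ds$, $\wh g_{in}\to g_i$ in probability as $n\to\infty$.
\end{enumerate}
For populations that do not vary with $\ds$, AN2 is simply \eqref{limit}, and it implies AN3. Monotonicity of $\sigma_i$ is no restriction, since a regularly varying function of negative index is asymptotic to a nonincreasing one.

We use the following standard properties of regular variation \citep[Sections 1.3 and 1.5]{BGT87}.
\begin{enumerate}
\item[(R1)] $\sigma(\lambda n)/\sigma(n)\to\lambda^{-\gamma}$ locally uniformly in $\lambda>0$, and $\log\sigma(n)/\log n\to-\gamma$.
\item[(R2)] $\nu(\lambda w)/\nu(w)\to\lambda^{-1/\gamma}$ locally uniformly in $\lambda>0$ as $w\to0$, and $\nu(\sigma(n))\sim n$.
\item[(R3)] For all $\lambda\geq1$, $\sigma(\lambda n)\leq2\lambda^{-\gamma/2}\sigma(n)$ if $n$ is large, and $\nu(\lambda w)\leq2\lambda^{-1/(2\gamma)}\nu(w)$ if $\lambda w$ is small.
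\end{enumerate}
We also use the Dvoretzky--Kiefer--Wolfowitz inequality \citep{M90}. The empirical distribution $\wh F$ of $l$ independent draws from $F$ satisfies
\begin{equation}\label{dkw}
P\big(\sup_x|\wh F(x)-F(x)|>\epsilon\big)\leq2e^{-2l\epsilon^2}.
\end{equation}

\subsection{Proofs of lemmas}
We suppress the population index.

\begin{lemma}\label{L1}
Let $Q(l,n)$ be the spread of $l\geq2$ batches of size $n$, divided by $\sigma(n)$.
\begin{enumerate}
\item[(a)] For fixed $l$, $Q(l,n)\xrightarrow{d}Q_l$ as $n\to\infty$ and $\ds\to0$, and $0<Q_l<\infty$ almost surely.
\item[(b)] For each $\epsilon>0$, there are $c,n_1,\delta_1>0$ such that $P(|Q(l,n)-1|>\epsilon)\leq2e^{-cl}$ for all $l\geq2$, $n\geq n_1$ and $\ds\leq\delta_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The spread is the difference of the order statistics of distinct ranks $\lceil3l/4\rceil$ and $\lceil l/4\rceil$. So (a) follows from AN2, continuous mapping and the continuity of $J$.

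Since $J$ is strictly increasing, there is $\rho>0$ such that every distribution function uniformly within $2\rho$ of $J$ has spread within $\epsilon$ of one. Choose $n_1,\delta_1$ so that the distance in AN2 is at most $\rho$. Then \eqref{dkw} gives (b) with $c=2\rho^2$.
\end{proof}

\begin{lemma}\label{L2}
There are pilot events $\mathcal E=\mathcal E(\ds)$ with $P(\mathcal E)\to1$ such that, uniformly on $\mathcal E$ and for every population,
\[R'/\sigma(m)\to1,\qquad\wh\gamma\to\gamma,\qquad\wh q\to J(0),\qquad\wh h\to h_k .\]
In the power case, the last limit is $h_\infty$, and also $(\wh\gamma-\gamma)\log m\to0$.
\end{lemma}
\begin{proof}
It suffices to prove these limits in probability. By Lemma \ref{L1}(b), $R'/\sigma(m)\to1$ and $R''/\sigma(m^2)\to1$. Hence
\[\wh\gamma\log m=\log\{\sigma(m)/\sigma(m^2)\}+o_P(1).\]
With (R1), this gives both claims on $\wh\gamma$.

By (R3), $\sigma(m^2)/\sigma(m)\to0$, so $(Y_0-g)/\sigma(m)\to0$ in probability. By AN2 and \eqref{dkw}, the empirical distribution of $(Y_l-g)/\sigma(m)$, $1\leq l\leq m$, converges uniformly to $J$ in probability. Therefore so does $\wh J$, and $\wh q\to J(0)$.

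For fixed $k$, each $D_j$ is an almost surely continuous function of finitely many draws from $J_1,\dots,J_K$, and its quantiles are unique. So $h_k$ is weakly continuous at $(J_1,\dots,J_K)$, which gives $\wh h\to h_k$. If $k\to\infty$, then by \eqref{dkw} the spread of $k$ draws from $\wh J$ tends to one in probability. The same argument then gives $\wh h\to h_\infty$.
\end{proof}

\begin{lemma}\label{L3}
Run the online algorithm conditionally on any pilot outcomes in $\mathcal E$.
\begin{enumerate}
\item[(a)] For fixed $k$, $(\widetilde g-g)/w_0\xrightarrow{d}Z/Q_k$ and $b_0/\nu(w_0)\xrightarrow{d}Q_k^{1/\gamma}$.
\item[(b)] There are $c,C>0$, not depending on $k$, such that for small $\ds$,
\[P\Big(\sum_{t=1}^Tktb_t>Cke^{-k/(2\gamma)}\nu(\ds)\Big)\leq Ce^{-ck}.\]
\item[(c)] In the power case, (a) holds with $1$ in place of $Q_k$, and (b) remains true.
\end{enumerate}
\end{lemma}
\begin{proof}
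Since $m$ is logarithmic in $1/\ds$, (R1) gives $\sigma(m)/(e^k\ds)\to\infty$. So for small $\ds$ we have $T\geq2$ and $w_T/2<R'\leq w_T$. Consequently $\sigma(m)/w_T\in[1/3,2]$ and $w_T\to0$. Write $V_t=R_t/\sigma(b_t)$. Given the past, $V_t$ has the law of $Q(kt,b_t)$.

(a) Fix $\epsilon>0$. There are $A\geq2$ and $n_1$ such that, for small $\ds$,
\begin{equation}\label{tight}
\sum_{t\geq1}\ \sup_{n\geq n_1}P\big(Q(kt,n)\notin[1/A,A]\big)\leq\epsilon .
\end{equation}
Indeed, Lemma \ref{L1}(b) controls the tail of the series, and Lemma \ref{L1}(a) controls the finitely many remaining terms.

Say that step $t$ is \emph{on track} if $\sigma(b_t)/w_t\in[1/(2A),2A]$. Step $T$ is on track. At a step that is on track, $\sigma(b_t)\leq2Aw_T\to0$. So $b_t\to\infty$ uniformly over such steps, and \eqref{tight} applies to them.

Suppose that step $t\geq1$ is on track and $V_t\in[1/A,A]$. The ratio $w_t/w_{t-1}$ equals $2$ for $t\geq2$ and $2e^k\wh h$ for $t=1$. Hence $x=R_t/w_{t-1}$ lies in a fixed compact subset of $(0,\infty)$. By \eqref{update}, (R1) and $\wh\gamma\to\gamma$,
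\begin{equation}\label{reset}
\sigma(b_{t-1})=(1+o(1))\,\frac{\sigma(b_t)}{x}=(1+o(1))\,\frac{w_{t-1}}{V_t},
\end{equation}
uniformly in $t$. The earlier ratio $\sigma(b_t)/w_t$ has cancelled, so step $t-1$ is on track for small $\ds$. By \eqref{tight}, with probability at least $1-\epsilon$, every step is on track and \eqref{reset} holds at every step.

Since $\epsilon$ is arbitrary, $b_1\to\infty$, $b_0\to\infty$ and $\sigma(b_0)V_1/w_0\to1$ in probability. Condition first on the data before the final batch, and then on the data before step $1$. AN2 and Lemma \ref{L1}(a) show that
\[\big((\widetilde g-g)/\sigma(b_0),\ V_1\big)\xrightarrow{d}(Z,Q_k),\]
with independent coordinates. The first limit in (a) follows from Slutsky's theorem, and the second from (R2).

(b) With $A=2$, Lemma \ref{L1}(b) bounds the series in \eqref{tight} by $Ce^{-ck}$. When all steps are on track, $\sigma(b_t)\geq w_t/4$, and so $b_t<\nu(w_t/8)$. For $1\leq t\leq T$ we have $w_t/8\geq\ds$, and (R3) gives
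\[b_t\leq2\,(2^te^k/8)^{-1/(2\gamma)}\,\nu(\ds).\]
Multiplying by $kt$ and summing proves (b).

(c) Now $k\to\infty$ and $e^k\leq m$ for small $\ds$. With $A=2$, the series in \eqref{tight} tends to zero, and $V_1\to1$ in probability by Lemma \ref{L1}(b). The proof of \eqref{reset} is unchanged for $t\geq2$. For $t=1$, we have $1\leq x=O(m)$. Since $\sigma(n)\sim cn^{-\gamma}$ and $(\wh\gamma-\gamma)\log m\to0$,
\[\sigma(b_0)/\sigma(b_1)=(1+o(1))\,x^{-\gamma/\wh\gamma}=(1+o(1))/x .\]
So \eqref{reset} also holds for $t=1$, and the rest of the argument is as before.
\end{proof}

\end{document}
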